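\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{approach}{Approach}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\obs}{\Theta}
\newcommand{\sinit}{\sigma_{init}}
\newcommand{\xinit}{x_{init}}
\newcommand{\done}{\hfill$\lozenge$}

\title{Verifying $K$-Step Opacity by State Equivalence\\ in a Single Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is $K$-step opaque when its last $K$ observations do not give away a
visit to a secret state. For finite automata observed through a natural
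projection, with every state either secret or nonsecret, Wintenberg, Blischke,
Lafortune, and Ozay defined four versions of this property. They proved that two
of them are weak and strong $K$-step opacity when the automaton is deterministic,
and they verified all four through language containment. We give a short proof
of this result with better bounds. For a system with $n$ states, each of the four
notions amounts to the equivalence, up to a given word length, of certain states
of one deterministic automaton. This automaton has $2^n+1$ states for every $K$,
finite or infinite. No specification automaton, product, or reduction between
notions is needed. After polynomial preprocessing, the test takes
$O((n+|\Sigma_o|)2^n)$ unit-cost operations on sets of states and indices, where
$\Sigma_o$ is the set of observable events.

\medskip
\noindent\textbf{Keywords}\quad Opacity $\cdot$ Verification $\cdot$
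$K$-step opacity $\cdot$ State equivalence
\end{abstract}

\section{Introduction}\label{sec:intro}

A networked system discloses part of its behavior to anyone who can listen to it.
\emph{Opacity} \cite{Mazare,Bryans} asks that such an \emph{intruder} never
become certain of a secret. Later observations can expose earlier states, so it
is natural to protect a secret for $K$ further observations. Weak $K$-step
opacity \cite{SH07,SH11} hides the time at which a secret state was visited.
Strong $K$-step opacity \cite{FM} hides whether one was visited at all. These
notions have been verified with delay estimators \cite{SH11,FM} and, in the weak
case, with the two-way observer \cite{YL}.

Wintenberg, Blischke, Lafortune, and Ozay \cite{WBLO} placed both among four
notions, which are \emph{joint} or \emph{separate} and have secrets of
\emph{type 1} or \emph{type 2}. Their main result has two parts. First, for
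deterministic automata, weak opacity is separate opacity of type 2 and strong
opacity is joint opacity of type 1 \cite[Theorem 2]{WBLO}. Second, for finite $K$
the notions can be verified for any $n$-state automaton with
$O(n(K+1)2^n)$ states for type 1 and $O(n(K+1)3^n)$ states for type 2, and the
joint notions for $K=\infty$ with $O(n2^n)$ and $O(n3^n)$ states
\cite[Sections 6--8]{WBLO}. The proof moves state labels onto events,
concatenates specification automata, and counts the subsets reachable in a
determinized product.

The simplest later treatments that we know of also use a product. Balun and
Masopust \cite{BM21,BM22} verify weak opacity by searching a product of the
system and its observer, which has $O(n2^n)$ states. They treat strong opacity
of deterministic automata by normalizing the system and reducing to the weak
case. Han, Zhang, and Li \cite{HZL} use a concurrent composition for a variant of
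strong opacity, and Li, Hadjicostis, and Li \cite{LHL} use trees of pairs of
state sets. These methods follow two objects at once: the actual behavior and its
nonsecret explanations.

The first contribution of this paper is a proof of both parts of the result of
\cite{WBLO} in which only one set of states is followed. We give the observer a
second copy $\bar a$ of each letter $a$, meaning ``$a$ was observed, and the
behavior up to the next observation was nonsecret''. Opacity then says that
certain bars can be added to a word without making it impossible. Bars can be
added one at a time, and adding one bar is a question about the equivalence of
two observer states. The first part (Theorem~\ref{thm:equiv}) is an unfolding of
definitions, here as in \cite{WBLO}, although we obtain both directions at once.
The main saving is in the second part (Theorem~\ref{thm:main}), where one
argument of a few lines covers all four notions and all $K\le\infty$, and lowers
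the number of states to $2^n+1$.

The second contribution consists of two supplements, which the main proof does
not need. We bound the running time of the test. We also rederive the comparison
of the secret observer with the delay estimators \cite[Theorems 4 and 5]{WBLO},
for deterministic automata with a nonsecret initial state and finite $K$. The
printed maps need a correction, and the strong case needs a convention on the
recorded states without which it is false.

Several ingredients are borrowed. Epochs and the four notions come from
\cite{WBLO}. Restarting the observer from the nonsecret part of an estimate is
done in \cite{BM21,HZL,LHL}. Equivalence up to a given length is due to Moore
\cite{Moore}, and testing equivalence by merging classes to Hopcroft and Karp
\cite{HK}. Treating an inclusion as an equivalence of nested subsets is familiar
from \cite{BP}, and inclusion algorithms are applied to initial-and-final-state
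opacity in \cite{MO}. Changing one letter at a time is the usual hybrid argument.
We have not found the resulting criterion in the literature.

Section~\ref{sec:kstep} recalls the four notions and relates them to weak and
strong opacity. Section~\ref{sec:verify} proves the criterion.
Section~\ref{sec:complexity} contains the supplements, and
Section~\ref{sec:conclusion} concludes.

\subsection{Preliminaries \& notation}

The system is a nondeterministic finite automaton $\A=(X,\Sigma,\delta,X_0)$ with
$n=|X|\ge1$ states and generated language $\lang(\A)$. Its secret states are
$X_S\subseteq X$, and $X_{NS}=X\setminus X_S$. The projection $P$ erases the
events outside the observable set $\Sigma_o\subseteq\Sigma$. Throughout,
$K\in\mathbb N\cup\{\infty\}$, where $\mathbb N=\{0,1,\dots\}$, and
$\infty\pm k=\infty$ for $k\in\mathbb N$.

As in \cite{WBLO}, we add a state $\xinit$ and an observable event $\sinit$ that
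leads from $\xinit$ to each state of $X_0$, and we put
$\Gamma=\Sigma_o\cup\{\sinit\}$. A \emph{run} is a path from $\xinit$ with at
least one transition, and $R$ is the set of runs. The \emph{observation}
$\obs(r)\in\Gamma^+$ lists the observable events of $r$. (In \cite{WBLO} a run
retains only its events and the secrecy of its states. The definitions below
depend on nothing else, so they are the same.)

\section{$K$-step \& infinite step opacity}\label{sec:kstep}

In this section we express the four notions through one automaton and prove the
first part of the result.

\subsection{Joint \& separate opacity}

An \emph{epoch} is a path consisting of one observable transition followed by any
number of unobservable ones. It \emph{visits} the targets of its transitions. An
epoch is \emph{nonsecret of type 1} if all the states it visits are nonsecret, and
\emph{nonsecret of type 2} if at least one is. We fix a type $j\in\{1,2\}$ and
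call the remaining epochs secret.

A run splits uniquely into epochs, one for each letter of its observation. The
\emph{age} of an epoch is the number of epochs after it. Let $R_S(k)$ be the set
of runs having a secret epoch of age $k$, and let
$R_{NS}(k)=R\setminus R_S(k)$.

\begin{definition}[{\cite[Definitions 12 and 13]{WBLO}}]\label{def:four}
With type $j$ secrets, $\A$ is \emph{separately $K$-step opaque} if
$\obs(R_S(k))\subseteq\obs(R_{NS}(k))$ for every integer $0\le k\le K$. It is
\emph{jointly $K$-step opaque} if
$\obs\big(\bigcup_{k\le K}R_S(k)\big)\subseteq\obs\big(\bigcap_{k\le K}R_{NS}(k)\big)$.
\end{definition}

In each inclusion the two sets of runs are complements in $R$, so the left side
may be replaced by $\obs(R)$. We use this form from now on.

\subsection{The epoch observer}

Let $\bar\Gamma=\{\bar a\mid a\in\Gamma\}$ be a disjoint copy of $\Gamma$. For
$v\in\Gamma^*$, write $\bar v$ for $v$ with every letter barred.

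\begin{definition}
The \emph{epoch observer} $D_j$ is the deterministic automaton over
$\Gamma\cup\bar\Gamma$ whose $2^n+1$ states are the subsets of $X$ and the
initial state $I=\{\xinit\}$. For a state $T$ and $a\in\Gamma$,
\begin{align*}
T\cdot a&=\{x\mid\text{some epoch with first event $a$ leads from $T$ to $x$}\},\\
T\cdot\bar a&=\{x\mid\text{some nonsecret epoch with first event $a$ leads from $T$ to $x$}\}.
\end{align*}
We let $L=\{z\in(\Gamma\cup\bar\Gamma)^*\mid I\cdot z\ne\emptyset\}$.
\end{definition}

On unbarred letters this is the ordinary observer.

\begin{observation}\label{obs:bars}
For a nonempty word $z$, the set $I\cdot z$ consists of the last states of the
runs whose observation is $z$ without its bars and whose epochs at the barred
positions are nonsecret. This follows by induction on $|z|$, one epoch at a time.
In particular, \emph{erasing bars from a word of $L$ gives a word of $L$}. \done
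\end{observation}

Opacity is a partial converse of the last statement.

\begin{proposition}\label{prop:bars}
Let $u,v$ range over $\Gamma^*$ and $a$ over $\Gamma$. The system $\A$ is
separately $K$-step opaque if and only if
\begin{equation}
uav\in L\ \Rightarrow\ u\bar av\in L\qquad\text{whenever }|v|\le K,\tag{S}
\end{equation}
and it is jointly $K$-step opaque if and only if
\begin{equation}
uv\in L\ \Rightarrow\ u\bar v\in L\qquad\text{whenever }|v|\le K+1.\tag{J}
\end{equation}
\end{proposition}

\begin{proof}
By Observation~\ref{obs:bars}, $\obs(R)=L\cap\Gamma^+$. An observation lies in
$\obs(R_{NS}(k))$ exactly when it has at most $k$ letters, or stays in $L$ once
the letter followed by $k$ others is barred. This gives (S). It lies in
$\obs(\bigcap_{k\le K}R_{NS}(k))$ exactly when it stays in $L$ once its last
$K+1$ letters (all of them, if there are fewer) are barred. This gives (J), since
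shorter suffixes are covered by erasing bars.
\end{proof}

\subsection{Relation to weak \& strong opacity}

Here $\A$ is deterministic with initial state $x_0$, and $\delta$ is read as a
partial function.

\begin{definition}[\cite{FM}; {\cite[Definitions 14 and 15]{WBLO}}]
The automaton $\A$ is \emph{weakly $K$-step opaque} if, whenever
$st\in\lang(\A)$, $|P(t)|\le K$ and $\delta(x_0,s)\in X_S$, there is
$s't'\in\lang(\A)$ with $P(s')=P(s)$, $P(t')=P(t)$ and
$\delta(x_0,s')\in X_{NS}$. It is \emph{strongly $K$-step opaque} if every string
of $\lang(\A)$ has the same projection as some $p\in\lang(\A)$ such that
$\delta(x_0,s)\in X_{NS}$ whenever $p=st$ and $|P(t)|\le K$.
\end{definition}

\begin{theorem}\label{thm:equiv}
Let $\A$ be deterministic and $K\in\mathbb N\cup\{\infty\}$.
\begin{enumerate}
\item $\A$ is weakly $K$-step opaque if and only if it is separately $K$-step
opaque with type 2 secrets.
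\item $\A$ is strongly $K$-step opaque if and only if it is jointly $K$-step
opaque with type 1 secrets.
\end{enumerate}
\end{theorem}

\begin{proof}
Strings $p\in\lang(\A)$ correspond one to one to runs. The epoch of age $k$ in
the run of $p$ visits exactly the states $\delta(x_0,s)$ with $p=st$ and
$|P(t)|=k$. So the requirement on $p$ in strong opacity says that its run lies in
$\bigcap_{k\le K}R_{NS}(k)$ for type 1. This proves item 2.

For item 1, take an observation $uav$ with $|v|\le K$, and let
\[
Z=\{\delta(x_0,s)\mid st\in\lang(\A),\ \sinit P(s)=ua,\ P(t)=v\}\neq\emptyset .
\]
Weak opacity says that every such $Z$ that meets $X_S$ also meets $X_{NS}$. As
$Z$ is nonempty and $X=X_S\cup X_{NS}$, it says that every such $Z$ meets
$X_{NS}$. But $Z$ is the set of states visited at age $|v|$ by runs with
observation $uav$. For type 2 it therefore meets $X_{NS}$ exactly when
$u\bar av\in L$, which is (S).
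\end{proof}

\section{Verification of $K$-step opacity}\label{sec:verify}

We return to nondeterministic $\A$ and either type of secret. Conditions (S) and
(J) can be decided inside $D_j$ by means of the following two notions.

\begin{definition}
For $T,T'\subseteq X$ and $k\in\mathbb N\cup\{\infty\}$, write $T\equiv_kT'$ if
\[
T\cdot w=\emptyset\iff T'\cdot w=\emptyset
\qquad\text{for all }w\in\Gamma^*\text{ with }|w|\le k.
\]
The \emph{depth} $d(T)$ of a state $T$ of $D_j$ is the least $|v|$ such that
$T=I\cdot u\bar v$ with $u,v\in\Gamma^*$. A state that is not of this form has no
depth.
\end{definition}

The states of depth $0$ are those reached by the ordinary observer.

\begin{theorem}\label{thm:main}
For any $\A$, either type $j$, and $K\in\mathbb N\cup\{\infty\}$, the following
hold in the $(2^n+1)$-state automaton $D_j$.
\begin{enumerate}
\item $\A$ is separately $K$-step opaque if and only if
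$T\cdot a\equiv_KT\cdot\bar a$ for all $a\in\Gamma$ and all $T$ of depth $0$.
\item $\A$ is jointly $K$-step opaque if and only if
$T\cdot a\equiv_{K-d(T)}T\cdot\bar a$ for all $a\in\Gamma$ and all $T$ of depth
at most $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=I\cdot z$. Since bars can be erased, $T\cdot a\equiv_kT\cdot\bar a$ says
exactly that $zaw\in L$ implies $z\bar aw\in L$ for all $w\in\Gamma^*$ with
$|w|\le k$. Taking $z=u$ and $k=K$, we see that the condition in item 1 is (S).

Now take $z=u\bar v$ and $k=K-|v|$. For a given $T$ the shortest $v$ gives the
strongest requirement, so the condition in item 2 says that, for
$u,v,w\in\Gamma^*$ and $a\in\Gamma$,
\begin{equation}
u\bar v\,a\,w\in L\ \Rightarrow\ u\bar v\,\bar a\,w\in L
\qquad\text{whenever }|v|+|w|\le K.\tag{J$'$}
\end{equation}
If (J$'$) holds, we can bar a suffix of length at most $K+1$ one letter at a
time, from left to right, without leaving $L$. This is (J). Conversely, suppose
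that (J) holds and $u\bar vaw\in L$. Erase the bars, bar the suffix $vaw$ by (J),
and erase the bars on $w$. This gives (J$'$).
\end{proof}

\begin{approach}[Partition refinement]\label{app:moore}
Build $D_j$. A search from $I$ along $\Gamma$ finds the states of depth $0$, and
a breadth-first search from them along $\bar\Gamma$ finds the other depths. The
relation $\equiv_0$ separates $\emptyset$ from the nonempty sets, and
\begin{equation}\label{eq:moore}
T\equiv_{k+1}T'\iff T\equiv_0T'\ \text{ and }\ T\cdot a\equiv_kT'\cdot a\
\text{ for all }a\in\Gamma .
\end{equation}
Compute these partitions of $2^X$ in turn, until $k=K$ or the partition stops
changing, and check the conditions of Theorem~\ref{thm:main}. \done
\end{approach}

Each partition refines the previous one and is determined by it. The first has
two classes and none has more than $2^n$, so $\equiv_k$ equals $\equiv_\infty$
for all $k\ge2^n-2$. Hence the approach terminates for $K=\infty$ as well. This
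completes the proof of the result of \cite{WBLO}, with $2^n+1$ in place of each of
its state bounds.

Depths are at most $2^n$, since a shortest path repeats no state. The conditions
of Theorem~\ref{thm:main} therefore stop depending on $K$ once $K$ is large.

\begin{corollary}\label{cor:inf}
For either type, separate $K$-step opacity is the same property for all
$2^n-2\le K\le\infty$, and joint $K$-step opacity is the same property for all
$2^{n+1}\le K\le\infty$.
\end{corollary}

For separate opacity of type 2 this is the bound of Yin and Lafortune \cite{YL}.

As an example, take the automaton $\A_2$ of \cite[Section 5.2]{WBLO}. It has
initial state $0$, secret states $1$ and $5$, one observable event $a$, an
unobservable transition from $0$ to $3$, and the transitions
\[
0\xrightarrow{a}1\xrightarrow{a}2,\qquad 3\xrightarrow{a}4\xrightarrow{a}5 .
\]
Let $K=1$, with either type. The states of depth $0$ are $I$, $\{0,3\}$,
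$\{1,4\}$, $\{2,5\}$ and $\emptyset$. The only tests at depth $0$ with unequal
sides are $\{1,4\}\equiv_1\{4\}$ and $\{2,5\}\equiv_1\{2\}$. Both hold, so the
system is separately opaque. The state $\{4\}$ has depth $1$, with
$\{4\}\cdot a=\{5\}$ and $\{4\}\cdot\bar a=\emptyset$. So the system is not
jointly opaque.

\section{Complexity of $K$-step opacity verification}\label{sec:complexity}

Table~\ref{tab:states} compares worst-case numbers of states. In the rest of this
section we bound the running time and then turn to the delay estimators. For
$T\subseteq X$, let $U(T)$ be the set of ends of unobservable paths, possibly
empty, that start in $T$. Define $U_{NS}(T)$ in the same way using only paths all
of whose states, including the first, are nonsecret.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Separate type 2 (weak) & Joint type 1 (strong)\\ \hline
Secret observer \cite{WBLO} & $O(2^{n(K+3)})$ & $O((K+3)^n)$\\
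Reverse comparison \cite[Section 7.2]{WBLO} & $O(n(K+1)3^n)$ & $O(n(K+1)2^n)$\\
Product with the observer \cite{BM22} & $O(n2^n)$ & by reduction to weak\\
Epoch observer & $2^n+1$ & $2^n+1$\\ \hline
\end{tabular}
\caption{Worst-case number of states constructed for an $n$-state system. The
first two rows need finite $K$.}
\label{tab:states}
\end{table}

\subsection{Running time}

The refinement in Approach~\ref{app:moore} may take many rounds. We can avoid
this with the merging method of \cite{HK}, provided that the tests with the
largest $k$ are handled first.

\begin{approach}[Merging]\label{app:merge}
Replace $K$ by $\min(K,2^{n+1})$, as Corollary~\ref{cor:inf} allows. For each
test $T\cdot a\equiv_kT\cdot\bar a$ in Theorem~\ref{thm:main}, put the pair
$(T\cdot a,T\cdot\bar a)$ in a list $\Lambda_k$. Start from the partition of
$2^X$ into singletons. For $k=K,K-1,\dots,0$, process each pair $(T,T')$ of
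$\Lambda_k$ as follows.
\begin{enumerate}
\item If exactly one of $T,T'$ is empty, reject.
\item If $T$ and $T'$ are in different classes, merge these classes and, when
$k>0$, add $(T\cdot a,T'\cdot a)$ to $\Lambda_{k-1}$ for every $a\in\Gamma$.
\end{enumerate}
Accept when all lists have been processed. \done
\end{approach}

\begin{proposition}\label{prop:time}
Approach~\ref{app:merge} decides each of the four notions for any
$K\in\mathbb N\cup\{\infty\}$. After preprocessing polynomial in the size of
$\A$, it uses $O((n+|\Gamma|)2^n)$ operations of a random access machine with
words of $O(n+\log|\Gamma|)$ bits.
\end{proposition}

\begin{proof}
If all tests hold, then by \eqref{eq:moore} every pair ever put in $\Lambda_k$
satisfies $\equiv_k$, and nothing is rejected.

Conversely, suppose that nothing is rejected. Let $\sim_k$ be the equivalence
given by the partition just after $\Lambda_k$ is processed. It contains every
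pair of every $\Lambda_i$ with $i\ge k$, and it is generated by those of these
pairs that caused a merge. We show by induction on $k=0,1,\dots,K$ that $\sim_k$
implies $\equiv_k$, so that all tests hold. Let $(T,T')\in\Lambda_i$ cause a
merge, with $i\ge k$. Then $T\equiv_0T'$ by step 1. If $k>0$, each pair
$(T\cdot a,T'\cdot a)$ lies in $\Lambda_{i-1}$, hence in $\sim_{k-1}$, hence in
$\equiv_{k-1}$. By \eqref{eq:moore}, $T\equiv_kT'$. Since $\equiv_k$ is an
equivalence relation, the induction step follows.

For the cost, note that $T\cdot a=U(\delta(T,a))$, while $T\cdot\bar a$ is
$U_{NS}(\delta(T,a))$ for type 1 and $U((T\cdot a)\cap X_{NS})$ for type 2. We
compute these for singletons in polynomial time. Transitions preserve unions, so
each further table entry is the union of two earlier entries. The table and the
depths thus cost $O(|\Gamma|2^n)$. There are fewer than $2^n$ merges, so the lists
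receive $O(|\Gamma|2^n)$ pairs in total. Store a class label for each set, and
relabel the smaller class in a merge. The class of a relabeled set at least
doubles, so each set is relabeled at most $n$ times.
\end{proof}

For comparison, the time bound in \cite{BM22} for weak opacity is $O((n+m)2^n)$,
where $m\le|\Sigma_o|n^2$ counts the transitions left after unobservable events
are eliminated. That algorithm also admits states that are neither secret nor
nonsecret, which are excluded here and in \cite{WBLO}.

\subsection{Comparison to $K$-delay state \& trajectory estimators}

Let $K$ be finite, and let $\A$ be deterministic with a nonsecret initial state
$x_0$, as is assumed in \cite[Section 7.3]{WBLO}. We use type 2 in the weak case
and type 1 in the strong case.

The \emph{secret observer} has as states the tuples $(Y,Y_0,\dots,Y_K)$ reached
by observations from $(I,\dots,I)$ under the rule
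\[
Y'=Y\cdot a,\qquad Y_0'=Y\cdot\bar a,\qquad
Y_k'=\begin{cases}Y_{k-1}\cdot a&\text{(weak)}\\
Y_{k-1}\cdot\bar a&\text{(strong)}\end{cases}\quad(1\le k\le K).
\]
This is the automaton of \cite{WBLO} with each of its states sorted by
specification state: $Y$ belongs to $(0,0)$, and also to $(1,1)$ in the weak
case, and $Y_k$ belongs to $(k+1,0)$. By Observation~\ref{obs:bars}, after an
observation $\gamma$ the set $Y$ contains the last states of all runs observed as
$\gamma$. The set $Y_k$ contains the last states of those in $R_{NS}(k)$ in the
weak case, and of those in $\bigcap_{i\le k}R_{NS}(i)$ in the strong case. There
are thus at most $2^{n(K+2)}$ non-initial states. In the strong case
$Y\supseteq Y_0\supseteq\dots\supseteq Y_K$, so there are at most $(K+3)^n$.

The state of a $K$-delay estimator after $\gamma$ is the set $W$ of all
\emph{records} of the runs observed as $\gamma$. For the \emph{state estimator},
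a record is any tuple $(y_0,\dots,y_K)$ with $y_k$ visited in the epoch of age
$k$. For the \emph{trajectory estimator}, we take $y_k$ to be the \emph{first}
state visited in that epoch, and the record also has bits $b_1,\dots,b_K$, with
$b_k=1$ when that epoch visits a secret state. For an epoch that does not exist,
$y_k=x_0$ and $b_k=0$.

\begin{proposition}\label{prop:est}
Under these assumptions and conventions, the state of the secret observer after
any observation is determined by the state $W$ of the corresponding estimator.
Namely, with records ranging over $W$, we have $Y=U(\{y_0\})$ and
\[
Y_k=U(\{y_0\mid y_k\in X_{NS}\})\quad\text{(weak)},\qquad
Y_k=U_{NS}(\{y_0\mid b_1=\dots=b_k=0\})\quad\text{(strong)}.
\]
Hence the secret observer has no more non-initial states than the estimator has
states.
\end{proposition}

\begin{proof}
The part of a run after its recorded visit to $y_0$ is an unobservable path. It
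can be replaced by any unobservable path from $y_0$, and the new run still has
that record. This gives the formula for $Y$. For type 2, a run lies in
$R_{NS}(k)$ exactly when it has a record with $y_k\in X_{NS}$. For type 1, it
lies in $\bigcap_{i\le k}R_{NS}(i)$ exactly when $b_1=\dots=b_k=0$ and the path
from $y_0$ stays in $X_{NS}$. This gives the formulas for $Y_k$.
\end{proof}

\begin{remark}
The maps printed in \cite[Theorems 4 and 5]{WBLO} omit the closures $U$ and
$U_{NS}$ and are indexed differently. Moreover, the strong case fails if the
trajectory estimator may record arbitrary visited states. Take $K=0$, observable
transitions $x_0\xrightarrow{a}1$ and $x_0\xrightarrow{b}2$, unobservable
transitions in both directions between $1$ and $2$, and $X_S=\{1\}$. That
estimator has only the states $\{x_0\}$ and $\{1,2\}$. The secret observer has
three non-initial states, with $Y_0=\{x_0\}$, $\emptyset$ and $\{2\}$. \done
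\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have described joint and separate $K$-step opacity, for both types of secret,
as rules for adding bars to the words of one observer. For deterministic
automata, two of these rules are weak and strong opacity. For all finite
automata, adding the bars one at a time turns each rule into a list of state
equivalences in an automaton with $2^n+1$ states, whatever the value of $K$.

Our bounds for this method concern the worst case, and we have not compared
implementations. It would be useful to learn how the method performs when $D_j$
is built only as needed, and whether reasoning up to congruence \cite{BP} can be
combined with the length bounds of Approach~\ref{app:merge}.

\begin{thebibliography}{99}

\bibitem{BM21}
J.~Balun, T.~Masopust: $K$-step opacity in discrete event systems: verification,
complexity, and relations. arXiv:2109.02158 (2021).

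\bibitem{BM22}
J.~Balun, T.~Masopust: Verifying weak and strong $k$-step opacity in
discrete-event systems. arXiv:2204.01286 (2022).

\bibitem{BP}
F.~Bonchi, D.~Pous: Checking NFA equivalence with bisimulations up to congruence.
In: Proc.\ POPL, 457--468 (2013).

\bibitem{Bryans}
J.W.~Bryans, M.~Koutny, L.~Mazar\'e, P.Y.A.~Ryan: Opacity generalised to
transition systems. Int.\ J.\ Information Security 7(6), 421--435 (2008).

\bibitem{FM}
Y.~Falcone, H.~Marchand: Enforcement and validation (at runtime) of various
notions of opacity. Discrete Event Dynamic Systems 25(4), 531--570 (2015).

\bibitem{HZL}
X.~Han, K.~Zhang, Z.~Li: Verification of strong $K$-step opacity for
discrete-event systems. arXiv:2204.04698 (2022).

\bibitem{HK}
J.E.~Hopcroft, R.M.~Karp: A linear algorithm for testing equivalence of finite
automata. Technical Report 71-114, Cornell University (1971).

\bibitem{LHL}
X.~Li, C.N.~Hadjicostis, Z.~Li: Reduced-complexity verification for $K$-step and
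infinite-step opacity in discrete event systems. arXiv:2310.11825 (2023).

\bibitem{MO}
T.~Masopust, P.~Osi\v{c}ka: On algorithms verifying initial-and-final-state
opacity: complexity, special cases, and comparison. arXiv:2402.17000 (2024).

\bibitem{Mazare}
L.~Mazar\'e: Using unification for opacity properties. In: Proc.\ Workshop on
Issues in the Theory of Security, 165--176 (2004).

\bibitem{Moore}
E.F.~Moore: Gedanken-experiments on sequential machines. In: Automata Studies,
129--153. Princeton University Press (1956).

\bibitem{SH07}
A.~Saboori, C.N.~Hadjicostis: Notions of security and opacity in discrete event
systems. In: Proc.\ 46th IEEE Conference on Decision and Control, 5056--5061
(2007).

\bibitem{SH11}
A.~Saboori, C.N.~Hadjicostis: Verification of $K$-step opacity and analysis of
its complexity. IEEE Trans.\ Automation Science and Engineering 8(3), 549--559
(2011).

\bibitem{WBLO}
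A.~Wintenberg, M.~Blischke, S.~Lafortune, N.~Ozay: A general language-based
framework for specifying and verifying notions of opacity. Discrete Event Dynamic
Systems 32, 253--289 (2022). Numbering and comments here refer to the preprint
arXiv:2103.10501 of March 2021.

\bibitem{YL}
X.~Yin, S.~Lafortune: A new approach for the verification of infinite-step and
$K$-step opacity using two-way observers. Automatica 80, 162--171 (2017).

\end{thebibliography}

\end{document}
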